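# The Low and the High: On Which Boolean Functions Adam Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Superpolynomial lower bounds for training neural networks on Boolean functions are usually proved for gradient descent with injected noise. They do not cover Adam run on ordinary minibatches. We prove such a bound for Adam, for every Boolean target, learning rate and batch size, and show that it is tight up to a polynomial. The model is a two-layer ReLU network with a fixed outer layer, trained on the correlation loss. For Gaussian initialization of scale $\sigma$ and learning rate $\eta$, the cost of finding a feature correlated with $f$ is polynomially related to
$$\min_k\ \binom dk\,e^{k\min(1,\sigma^2/\eta^2)}\big/\mathrm{wt}_k(f),$$
where $\mathrm{wt}_k(f)$ is the Fourier weight of $f$ at degree $k$. At the standard scale $\sigma^2=1/d$, polynomial-time Adam therefore sees only the lowest degrees until $\eta$ reaches order $1/\sqrt{\log d}$. From then on it also sees the highest degrees, and the full parity can be decoded exactly after one step. It never sees the degrees in between. The lower bound needs no added noise and no cryptographic assumption.

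## 1 Introduction

The difficulty of learning parities with neural networks is usually explained through statistical queries [2]. That explanation does not apply directly to the algorithms used in practice. A minibatch gradient can reveal individual samples, and stochastic gradient descent (SGD) on a specially built network can learn every parity [3].

Lower bounds for natural networks have therefore mostly been proved after adding Gaussian noise to the updates. For this noisy algorithm, Abbe and Boix-Adserà [4] characterized the weakly learnable Boolean functions when the initialization may be any symmetric i.i.d. law. Later work [5, 6] showed that Gaussian initialization also makes the full parity hard. Barzilai and Shamir [7] asked for lower bounds that need no such change to the algorithm, and proved them for single-sample SGD on low-dimensional targets. None of these results covers Adam [8], whose updates are nonlinear in the gradients and depend on the whole history. This leaves the following question open.

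> *Which Boolean functions can unmodified Adam weakly learn from Gaussian initialization, and at what cost?*

Our starting point is the work of Vasudeva, Lee, Sharan and Soltanolkotabi [1]. They use the correlation loss to follow each neuron separately. On a Gaussian mixture in the plane, they show that sign updates send neurons to the corners $(1,\pm1)$ of the square, giving features that gradient flow misses. We carry this idea to the Boolean cube, where it works in both directions. Moving to a corner lets a neuron see the top of the Fourier spectrum. Treating each coordinate separately prevents Adam from seeing anything more. We answer the question in their network model.

- *We prove an unconditional lower bound for Adam that holds for every target, learning rate and batch size* (Theorem 1). Its main tool is a Hölder-type inequality between the coordinates of a neuron, which stays valid for exponentially many steps. A version of the bound holds for every odd coordinatewise optimizer.
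- *We show that the bound is tight up to a polynomial* (Theorem 2). This characterizes the functions that Adam weakly learns in polynomial time.
- *We locate the learning rate at which the full parity becomes easy* (Theorem 3). Its cost is $\exp(\Theta(\min\{d,1/\eta^2\}))$ when $\sigma^2=1/d$, up to polynomial factors.

## 2 Setup

The network is $F(x)=\sum_{j=1}^m a_j(w_j^\top x)_+$. The outer weights $a_j\in\{\pm1\}$ are fixed, and the neurons are initialized independently as $w_{j,0}\sim\mathcal N(0,\sigma^2I_d)$, with $d\ge2$. Training runs for $T$ steps on the correlation loss $-yF(x)$, using $B$ fresh samples per step. The minibatch gradient of neuron $j$ is
$$g_{j,t}=-\frac{a_j}{B}\sum_{n\in\text{batch }t}\mathbb 1[w_{j,t}^\top x_n>0]\,y_nx_n .$$

**Adam.** Each coordinate is updated by
$$w_{t+1}=w_t-\eta\frac{\hat M_t}{\sqrt{\hat V_t+\epsilon}},\qquad \hat M_t=\frac{\sum_{r\le t}\beta_1^{t-r}g_r}{\sum_{r\le t}\beta_1^{t-r}},\qquad \hat V_t=\frac{\sum_{r\le t}\beta_2^{t-r}g_r^2}{\sum_{r\le t}\beta_2^{t-r}},$$
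with $\epsilon\ge0$ and $0/0=0$. We assume either $\beta_1^2<\beta_2<1$, which includes the default values, or $\beta_1=\beta_2=0$. The latter, with $\epsilon=0$, is signSGD.

**Coordinatewise optimizers.** An optimizer is *odd coordinatewise* if each coordinate satisfies $w_t=w_0+U_t(g_0,\dots,g_{t-1})$ for fixed odd functions $U_t$. Examples are Adam, RMSProp, AdaGrad, Lion and SGD with momentum, under any fixed schedule and without weight decay.

**Dataset.** The input $x$ is uniform on $\{\pm1\}^d$, and $y=f(x)$ for some $f:\{\pm1\}^d\to\{\pm1\}$. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E[f\chi_S]$. The Fourier weight at degree $k$ is $\mathrm{wt}_k(f)=\sum_{|S|=k}\hat f(S)^2$. For $\lambda\in[0,1]$, define
$$\Gamma_\lambda(f)=\min_{0\le k\le d}\frac{\binom dk e^{\lambda k}}{\mathrm{wt}_k(f)} .$$
The weights sum to one, so $1\le\Gamma_\lambda(f)\le e^{3d}$.

**Measuring features.** The *edge* of a neuron is its best normalized correlation with the target:
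$$\mathrm{edge}(w)=\sup_{b\in\mathbb R}\frac{\big|\mathbb E[f(x)(w^\top x+b)_+]\big|}{\|w\|_1+|b|}.$$
By *weak learning* we mean producing a neuron with inverse-polynomial edge.

Small edges also rule out retraining the last layer. Consider a readout $G(x)=\sum_l c_l(w_{j_l}^\top x+b_l)_+$ with arbitrary biases, and its path norm $\|G\|=\sum_l|c_l|(\|w_{j_l}\|_1+|b_l|)$. For every convex 1-Lipschitz loss $\ell$, such as the hinge or logistic loss, Jensen's inequality gives
$$\mathbb E\,\ell(yG(x))\ \ge\ \ell(0)-\|G\|\max_j\mathrm{edge}(w_j).$$
The trained network is one such readout.

## 3 Theoretical Results

Throughout this section, $\lambda=\min(1,\sigma^2/\eta^2)$ and $\Gamma=\Gamma_\lambda(f)$. Full statements and proofs are in Appendix A.

### 3.1 Arbitrary Targets

When a sample activates a neuron, it contributes the sign vector $\pm yx$ to the gradient. This vector is uniform on one half of the cube, and that half depends on the target. It is therefore at total variation distance $1/2$ from pure noise, even if the population gradient vanishes. The usual comparison with training on random labels fails for this reason. The next inequality replaces it.

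**Proposition 1 (Product inequality).** *Let $z\in\{\pm1\}^d$ have density at most $2$ with respect to the uniform measure. For all $u_1,\dots,u_d:\{\pm1\}\to[0,\infty)$,*
$$\mathbb E\prod_i u_i(z_i)\le(1+\|\mathbb Ez\|_1)\prod_i\|u_i\|_4 ,$$
*where the norms are taken under the uniform measure on $\{\pm1\}$.*

The trivial bound $2\prod_i\|u_i\|_1$ would lose a factor of $2$ per sample. Proposition 1 loses only the size of the population gradient, and its $L^4$ norms compose exactly from one sample to the next.

**Theorem 1 (Informal).** *There is a constant $c>0$, depending only on $\beta_1,\beta_2$, with the following property. If $d$, the width, the number of samples and $\eta/\sigma$ are all at most $\Gamma^c$, then with probability at least $1-\Gamma^{-c}$, every neuron trained by Adam has edge at most $\Gamma^{-c}$ at every step.*

The proof has three parts.

1. While the population gradient is small, Proposition 1 bounds the mean of any nonnegative product function of $w_t$. The bound involves only the law $\nu$ of a single coordinate trained on pure noise.
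2. Applying this bound to two independent runs controls the correlation of $f$ with the wave $e^{\mathrm i\theta w_t^\top x}$. Degree $k$ contributes a fixed power of $q^k(1-q)^{d-k}$, where $q=\int\sin^2(\theta u)\,d\nu(u)$.
3. Integrating over $\theta$ shows that the population gradient at $w_t$ is again small.

The quantity $q^k(1-q)^{d-k}$ never exceeds $\binom dk^{-1}$. For $k$ near $d$, it is large only if $q$ is near $1$, which means that $\nu$ concentrates near the odd multiples of $\pi/(2\theta)$. Adam can create such a lattice only with spacing $O(\eta)$, and the initialization blurs it by $\sigma$. This gives the factor $e^{\lambda k}$.

The argument also covers other training procedures (Appendix A.1):

- It applies to every odd coordinatewise optimizer with polynomially bounded steps, with $\lambda=0$.
- It applies to SGD, with $\lambda=\min(1,B^2\sigma^2/\eta^2)$.
- For signSGD, the outer layer may be trained too. At batch size one, the loss may then be the logistic loss.

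The next result shows that $\Gamma$ is the right quantity.

**Theorem 2 (Informal).** *Let $\epsilon=0$, let $B$ be odd, and let the width be a large enough polynomial in $d$, $\eta/\sigma$ and $\Gamma$. With high probability, some neuron has an edge that is inverse polynomial in the same quantities, either at initialization or after one step of Adam.*

This is where the corners enter. If no gradient coordinate vanishes, the first step gives $w_1=w_0+\eta v$ with $v\in\{\pm1\}^d$. When $\theta$ is an odd multiple of $\pi/(2\eta)$, each factor $e^{\mathrm i\theta\eta v_ix_i}$ equals $\pm\mathrm ix_i$. Hence
$$e^{\mathrm i\theta w_1^\top x}=\omega\,\chi_{[d]}(x)\,e^{\mathrm i\theta w_0^\top x},\qquad|\omega|=1, \tag{1}$$
with $\omega$ independent of $x$. Whichever corner is chosen, the step multiplies the initial wave by the full parity. This exchanges degrees $k$ and $d-k$.

**Corollary 1.** *Let $\sigma^2=1/d$, $\epsilon=0$ and $\eta\le\mathrm{poly}(d)$. Adam can weakly learn a sequence $(f_d)$ with polynomial width and sample size, with probability at least $1/2$, if and only if there is a constant $C$ such that for every large $d$ one of the following holds:*

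1. *$\mathrm{wt}_k(f_d)\ge d^{-C}$ for some $k\le C$.*
2. *$\mathrm{wt}_k(f_d)\ge d^{-C}$ for some $k\ge d-C$, and $\eta^2\ge1/(C\log d)$.*

### 3.2 The Full Parity

For $f=\chi_{[d]}$ we have $\Gamma=e^{\lambda d}$. For this target, the upper bound extends from weak learning to exact classification.

**Theorem 3 (Informal).** *Let $\eta\ge\sigma$, $\epsilon=0$ and $B$ be odd, and let the width be a large enough polynomial in $d$ and $e^{d\sigma^2/\eta^2}$. Take one step of Adam and attach random biases. With high probability, some output layer computes the full parity on all inputs, and the perceptron learns the output layer with polynomially many mistakes in the same quantities.*

By Theorems 1 and 3, the full parity has polynomial cost exactly when $\eta\gtrsim\sigma\sqrt{d/\log d}$. This threshold does not grow with the batch size.

The same proofs handle the perturbed Rademacher initialization of [6], where each weight is a fair sign plus $\mathcal N(0,\sigma^2)$ noise. That paper proves learnability for $\sigma=O(1/d)$ and hardness for noisy gradient descent at a large constant $\sigma$, and asks for the threshold. In our training model, for Adam or SGD with $\eta\le1$, the threshold is $\sigma\asymp\sqrt{\log d/d}$ (Appendix A.2).

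## 4 Related Work

**Lower Bounds for Noisy Gradient Descent.** Comparing a training run with one on random labels goes back to Abbe and Sandon [3]. Our use of two independent runs resembles their cross-predictability. The quantity $1/\Gamma_0(f)$ is the signed-permutation alignment of Abbe and Boix-Adserà [4], who proved the corresponding bound for noisy gradient descent. Shoshani and Shamir [5] and Abbe et al. [6] proved exponential bounds for high-degree parities under Gaussian initialization and the correlation loss. These works allow more trainable parameters than we do, but their proofs rely on injected noise.

**Lower Bounds Without Added Noise.** Abbe and Boix-Adserà [4] prove hardness of one target for SGD under a cryptographic assumption. The closest unconditional result is that of Barzilai and Shamir [7], which treats single-sample SGD with a small learning rate on multi-index targets. For two-layer networks with a fixed outer layer and the correlation loss, they show failure for $\exp(d^{1/3})$ steps on a periodic target with Gaussian inputs. They track alignment with a low-dimensional subspace. Theorem 1 needs no such subspace, covers adaptive optimizers and large learning rates, and reaches $e^{\Omega(d)}$ steps.

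**Learning Parities.** Barak et al. [9] and Kou et al. [10] give upper bounds for sparse parities, the latter with a variant of signSGD. Discrete initializations are known to make the full parity learnable [4, 6]. Identity (1) shows that Adam produces this structure from a Gaussian start. Refitting the last layer with fresh biases after one step follows Damian et al. [11].

**Implicit Bias of Adam.** Much of this literature describes the limit of training through margin maximization [12, 13]. Vasudeva et al. [1] instead describe the directions of individual neurons, and we adopt their model and viewpoint. They do not study computational lower bounds.

**Techniques.** Proposition 1 has the form of a generalized Hölder inequality [14], and we iterate it as one tensorizes hypercontractive inequalities [15]. Relating threshold functions to lattice structure through Fourier smoothing is standard in Littlewood–Offord theory [16].

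## 5 Conclusion

In a two-layer ReLU network trained on the correlation loss, one Fourier quantity determines Adam's cost of weak learning up to a polynomial. Adam's only superpolynomial gain over its random initialization is access to the highest degrees. It obtains that gain in its first step, provided the learning rate is large enough. It remains open whether the same picture holds for Adam with trained biases and outer weights, or with losses that couple the neurons.

# Appendix

## A Omitted Proofs

**Proof of Proposition 1.** We may assume that no $u_i$ is identically zero. After rescaling, $u_i(z_i)=1+c_iz_i$ with $|c_i|\le1$. Let $\rho$ be the density of $z$. Since $|\rho-1|\le1$, Parseval's identity gives $\sum_{S\ne\emptyset}\hat\rho(S)^2\le1$.

Define $s\ge0$ by $e^s=\prod_i(1+c_i^2)$, so that $s\le\sum_ic_i^2$. Expand the product and apply Cauchy–Schwarz to the terms of degree at least two:
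$$\mathbb E\prod_i(1+c_iz_i)=1+\sum_ic_i\mathbb Ez_i+\sum_{|S|\ge2}\hat\rho(S)\prod_{i\in S}c_i\ \le\ 1+\|\mathbb Ez\|_1+\sqrt{e^s-1-s}.$$
For $n\ge2$, the coefficient of $s^n/n!$ in $(e^{3s/4}-1)^2$ is $(3/2)^n-2(3/4)^n\ge1$. Hence $e^s-1-s\le(e^{3s/4}-1)^2$, and the expectation is at most $(1+\|\mathbb Ez\|_1)e^{3s/4}$.

Finally, $\|u_i\|_4^4=1+6c_i^2+c_i^4\ge(1+c_i^2)^3$ because $|c_i|\le1$. Thus $e^{3s/4}\le\prod_i\|u_i\|_4$. ∎

### A.1 Arbitrary Targets

We first define training on pure noise. Fix an odd coordinatewise optimizer and integers $N_0,\dots,N_{t-1}\in[0,B]$. Let $g'_r$ be $1/B$ times a sum of $N_r$ fair signs, and let $Z\sim\mathcal N(0,1)$, all independent. We call the law $\nu$ of
$$\sigma Z+U,\qquad U=U_t(g'_0,\dots,g'_{t-1}),$$
a *noise law* of the optimizer. It is symmetric, and
$$\int\cos^2(\theta u)\,d\nu(u)=\tfrac12+\tfrac12e^{-2\theta^2\sigma^2}\,\mathbb E\cos(2\theta U). \tag{2}$$

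**Theorem 4 (Full version of Theorem 1).** *For each $A\ge1$ there is $c>0$ such that the following holds. Let $\lambda\in[0,1]$ and $\max\{d,m,TB\}\le P\le\Gamma_\lambda(f)^c$. Train with an odd coordinatewise optimizer such that*

- *(a) $|U_t|\le AP^2\sigma$ for all $t\le T$ and all attainable gradients, and*
- *(b) $\int\cos^2(\theta u)\,d\nu(u)\ge\lambda/A$ for all $\theta>0$ and all noise laws $\nu$.*

*Then with probability at least $1-1/P$, we have $\mathrm{edge}(w_{j,t})\le P^{-6}$ for all $j\le m$ and $t\le T$.*

*If $\eta/\sigma\le P$, then Adam satisfies (a) and (b) with $\lambda=\min(1,\sigma^2/\eta^2)$ and $A$ depending only on $\beta_1,\beta_2$.*

**Proof.** The statement about Adam follows from Lemma 1 in Appendix A.3. We prove the rest.

The gates and the edge are scale invariant, so we measure weights in units of $\sigma$ and set $\sigma=1$. Write $\Gamma=\Gamma_\lambda(f)$. Since $2\le d\le P\le e^{3cd}$, choosing $c$ small makes $P$ larger than any given constant. We also require $c\le1/(512A)$.

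Fix one neuron and drop its index. Define
$$\Delta(w)=\max_{h\in\{f,\,x_1f,\dots,\,x_df\}}\ \sup_b\big|\mathbb E\big[h(x)\mathbb 1[w^\top x+b>0]\big]\big| .$$
Writing $(w^\top x+b)_+=(w^\top x+b)\mathbb 1[w^\top x+b>0]$ shows that $\mathrm{edge}(w)\le\Delta(w)$. Let $\tau$ be the first $t$ with $\Delta(w_t)>P^{-6}$. It suffices to prove that
$$\Pr(\tau=t)\le P^{-4}\qquad\text{for }0\le t\le T, \tag{3}$$
since there are at most $2P^2$ pairs $(j,t)$.

**Step 1: Conditioning on the activations.** Number the samples $n=1,\dots,TB$, and let $t(n)$ be the step that uses sample $n$. Let $\mathcal F_n$ be generated by the initialization and the first $n$ samples. Put
$$I_n=\mathbb 1[w_{t(n)}^\top x_n>0],\qquad z_n=a\,y_nx_n .$$
The vector $w_t-w_0$ takes finitely many values and $w_0$ has a density. So almost surely $w_t^\top x\ne0$ for all $t$ and $x$. By the symmetry $x\mapsto-x$, each $I_n$ is then a fair coin independent of $\mathcal F_{n-1}$. In particular, $(I_{n+1},I_{n+2},\dots)$ is independent of $\mathcal F_n$.

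From now on, condition on the whole pattern $I=(I_n)$. The law of $w_0$ is unchanged, and the law of sample $n$ given $\mathcal F_{n-1}$ is conditioned only on the value of $I_n$. Suppose $I_n=1$ and write $w=w_{t(n)}$. Then $y_nx_n$ has conditional density
$$z\mapsto2\cdot\mathbb 1[w^\top z>0,\ f(z)=1]+2\cdot\mathbb 1[w^\top z<0,\ f(-z)=-1].$$
So $z_n$ has density at most $2$. Its conditional mean is $2a\,\mathbb E_x[f(x)x\mathbb 1[w^\top x>0]]$, which has $\ell_1$ norm at most $2d\Delta(w)$.

**Step 2: The product inequality along the trajectory.** Fix $t\le T$. Let $\mu(\cdot)=\Pr(w_t\in\cdot\,,\ \tau\ge t\mid I)$, a measure of mass at most one. Let $\nu$ be the noise law in which $N_r$ is the number of active samples at step $r$. We claim that for all bounded measurable $u_i\ge0$,
$$\int\prod_iu_i(w_i)\,d\mu(w)\le2\prod_i\|u_i\|_{L^4(\nu)} . \tag{4}$$

Given $I$, the coordinate $w_{t,i}$ is a function of $w_{0,i}$ and the signs $z_{n,i}$ with $n\le tB$ and $I_n=1$. Replace the signs with index greater than $n$ by independent fair signs. Let $H_{n,i}$ be the $L^4$ norm of $u_i(w_{t,i})$ over these new signs.

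Thus $H_{tB,i}=u_i(w_{t,i})$. If $I_n=0$, then $H_{n-1,i}=H_{n,i}$. If $I_n=1$, then $H_{n-1,i}$ is the $L^4$ norm of $H_{n,i}$ as a function of $z_{n,i}$.

The events $E_n=\{\tau>t(n)\}\in\mathcal F_{n-1}$ are decreasing. Let $E_0$ be the sure event, so that $E_{tB}=\{\tau\ge t\}$. Step 1 and Proposition 1 give
$$\mathbb E\Big[\mathbb 1_{E_n}\prod_iH_{n,i}\Big]\le(1+2dP^{-6})\,\mathbb E\Big[\mathbb 1_{E_{n-1}}\prod_iH_{n-1,i}\Big].$$
The coordinates of $w_0$ are independent, so $\mathbb E\prod_iH_{0,i}=\prod_i\mathbb EH_{0,i}\le\prod_i\|u_i\|_{L^4(\nu)}$. Since $(1+2dP^{-6})^{TB}\le2$, this proves (4).

**Step 3: Correlation with a wave.** Fix $\theta>0$. Put $q=\int\sin^2(\theta u)\,d\nu(u)\in(0,1)$ and $p_k=q^k(1-q)^{d-k}$. Define
$$v_S(w)=\prod_{i\in S}\sin(\theta w_i)\prod_{i\notin S}\cos(\theta w_i),$$
so that $\sum_Sv_S(w)^2=1$. For a Boolean function $h$, expanding $e^{\mathrm i\theta w_ix_i}=\cos(\theta w_i)+\mathrm ix_i\sin(\theta w_i)$ gives
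$$\mathbb E_x\big[h(x)e^{\mathrm i\theta w^\top x}\big]=\sum_k\mathrm i^kX_k(w),\qquad X_k(w)=\sum_{|S|=k}\hat h(S)v_S(w). \tag{5}$$

Let $\kappa(w,w')=\sum_{|S|=k}v_S(w)v_S(w')$, which lies in $[-1,1]$. The operator norm of the matrix $(\int v_Sv_{S'}\,d\mu)_{|S|=|S'|=k}$ is at most its Frobenius norm. Hence
$$\int X_k^2\,d\mu\le\mathrm{wt}_k(h)\Big(\iint\kappa^2\,d\mu\,d\mu\Big)^{1/2}. \tag{6}$$
The number $\kappa(w,w')$ is the coefficient of $\zeta^k$ in
$$Q(\zeta)=\prod_i\big(\cos\theta w_i\cos\theta w'_i+\zeta\sin\theta w_i\sin\theta w'_i\big).$$
By Lemma 2, for every $r>0$,
$$\kappa^2\le|\kappa|^{1/2}\le(d+1)\,r^{-k/2}\operatorname*{avg}_{|\zeta|=r}|Q(\zeta)|^{1/2}.$$

For fixed $\zeta$ and $w'$, the function $|Q(\zeta)|^{1/2}$ is a product over the coordinates of $w$, so (4) applies. The resulting bound is a product over the coordinates of $w'$, so (4) applies again. Since $\nu$ is symmetric, $\int\sin\theta u\cos\theta u\,d\nu=0$. Therefore
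$$\iint|\cos\theta u\cos\theta u'+\zeta\sin\theta u\sin\theta u'|^2\,d\nu\,d\nu=(1-q)^2+r^2q^2,$$
and we obtain
$$\iint\kappa^2\,d\mu\,d\mu\le4(d+1)\Big[r^{-2k}\big((1-q)^2+r^2q^2\big)^d\Big]^{1/4}.$$

Choose $r^2=\frac{k(1-q)^2}{(d-k)q^2}$, taking a limit if $k\in\{0,d\}$. The bracket becomes $p_k^2/p_k^*$, where $p_k^*=(k/d)^k(1-k/d)^{d-k}$ is the maximum of $p_k$ over $q$. So the bracket is at most $p_k$, and (6) yields
$$\int X_k^2\,d\mu\le2\sqrt{d+1}\;\mathrm{wt}_k(h)\,p_k^{1/8}. \tag{7}$$

We always have $p_k\le\binom dk^{-1}$. Hypothesis (b) also gives $p_k\le q^k\le e^{-\lambda k/A}$. Taking the geometric mean,
$$p_k\le\Big(\tbinom dke^{\lambda k}\Big)^{-1/(2A)}.$$
Multiplying by $x_i$ shifts degrees by one, so $\mathrm{wt}_k(x_if)\le\mathrm{wt}_{k-1}(f)+\mathrm{wt}_{k+1}(f)$. Every $h$ in the definition of $\Delta$ therefore satisfies $\mathrm{wt}_k(h)\le6d\binom dke^{\lambda k}/\Gamma$. Since also $\mathrm{wt}_k(h)\le1$, we get $\mathrm{wt}_k(h)p_k^{1/8}\le(6d/\Gamma)^{1/(16A)}$. By (5), (7) and Cauchy–Schwarz,
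$$\int\big|\mathbb E_x[he^{\mathrm i\theta w^\top x}]\big|\,d\mu\le2(d+1)^{5/4}(6d/\Gamma)^{1/(32A)}\le P^{-13}. \tag{8}$$
The bound on $\mathrm{wt}_0(h)$ also gives $|\mathbb Eh|\le\sqrt{6d/\Gamma}\le P^{-13}$.

**Step 4: From waves to thresholds.** Let $\Phi$ be the standard normal distribution function, and set $s=P^{-12}$ and $\theta_1=P^{-16}$. For every real $z$,
$$\Phi(z/s)=\frac12+\frac1\pi\int_0^\infty e^{-s^2\theta^2/2}\,\frac{\sin\theta z}{\theta}\,d\theta,$$
$$\big|\mathbb 1[z>0]-\Phi(z/s)\big|\le e^{-z^2/(2s^2)}=s\sqrt{2/\pi}\int_0^\infty e^{-s^2\theta^2/2}\cos(\theta z)\,d\theta .$$
We apply these with $z=w^\top x+b$. Restricting to $|b|\le2\|w\|_1$ does not change the supremum in $\Delta$, and then $|z|\le3\|w\|_1$. Using $|\sin\theta z|\le\theta|z|$ for $\theta\le\theta_1$, we obtain
$$\begin{aligned}\sup_b\big|\mathbb E_x[h\,\mathbb 1[w^\top x+b>0]]\big|\le{}&|\mathbb Eh|+3\theta_1\|w\|_1+\int_{\theta_1}^\infty e^{-s^2\theta^2/2}\,\big|\mathbb E_x[he^{\mathrm i\theta w^\top x}]\big|\,\frac{d\theta}\theta\\&+s\int_0^\infty e^{-s^2\theta^2/2}\prod_i|\cos\theta w_i|\,d\theta .\end{aligned}$$

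Now integrate each of the four terms against $\mu$.

- The first contributes at most $P^{-13}$.
- By (a), $\int\|w\|_1\,d\mu\le d(1+AP^2)\le P^4$. So the second contributes at most $3P^{-12}$.
- By (8), the third contributes at most $(28\log P+1)P^{-13}$.
- For $\theta\ge1$, identity (2) gives $\int\cos^4(\theta u)\,d\nu\le0.6$. By (4), $\int\prod_i|\cos\theta w_i|\,d\mu\le2e^{-d/8}$. So the fourth contributes at most $s+3e^{-d/8}$, where $e^{-d/8}\le\Gamma^{-1/24}\le P^{-12}$.

Summing over the $d+1$ choices of $h$ gives $\int\Delta\,d\mu\le P^{-10}$. By Markov's inequality, $\Pr(\tau=t\mid I)\le P^{-4}$. Averaging over $I$ proves (3). ∎

**Remark (Other training procedures).** Hypothesis (b) is automatic when $\lambda=0$, and Lemma 1 verifies it for SGD.

For signSGD, suppose the outer weights are also trained and remain nonzero. The update of $w_j$ depends on $a_{j,t}$ only through its sign. If $B=1$, the update is also the same for every loss whose derivative in the margin is strictly negative. In either case, set $z_n=\operatorname{sign}(a_{j,t(n)})\,y_nx_n$. The sign is $\mathcal F_{n-1}$-measurable, so the bounds in Step 1 still hold, and the rest of the proof is unchanged.

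**Theorem 5 (Full version of Theorem 2).** *There is an absolute constant $C$ such that the following holds. Run Adam with $\epsilon=0$ and $B$ odd. Let $\lambda=\min(1,\sigma^2/\eta^2)$ and $P=\big(\Gamma_\lambda(f)\max\{d,\eta/\sigma\}\big)^C$. If $m\ge P$, then with probability at least $1-e^{-d}$ there are $j\le m$ and $t\in\{0,1\}$ with $\mathrm{edge}(w_{j,t})\ge1/P$.*

**Proof.** Rescale so that $\sigma=1$, and write $\Gamma=\Gamma_\lambda(f)$. For a Boolean function $h$ and $\theta>0$, let $Y(w)=|\mathbb E_x[he^{\mathrm i\theta w^\top x}]|^2\in[0,1]$. When $w\sim\mathcal N(0,I_d)$, the variables $v_S(w)$ in (5) are orthogonal. Hence
$$\mathbb EY=\sum_l\mathrm{wt}_l(h)\,q^l(1-q)^{d-l},\qquad q=\tfrac12(1-e^{-2\theta^2}).$$
Here $1-q\ge e^{-\theta^2}$ and $q\ge\min(\theta^2,1)/3$.

For $l\le d/2$, put $\vartheta_l=\sqrt{\max(l,1)/d}$. We have $\binom dl\ge(d/l)^l\ge2^l$. So for $\theta\in[\vartheta_l,\vartheta_l+\delta]$,
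$$q^l(1-q)^{d-l}\ge\Big(\frac l{3d}\Big)^le^{-2l-2-2d\delta^2}\ge e^{-2-2d\delta^2}\binom dl^{-6}. \tag{9}$$

Let $k$ attain the minimum defining $\Gamma$, and put $\gamma=e^{-2}\Gamma^{-40}$. We choose $h$ and $\theta\le5$ so that $\mathbb EY\ge\gamma$.

1. If $k\le d/2$, take $h=f$ and $\theta=\vartheta_k$, and apply (9) with $\delta=0$.
2. If $k>d/2$ and $\eta\le1$, take $h=f$ and $\theta=1$. Then $\lambda=1$, and both $q$ and $1-q$ exceed $1/e$. So $\mathbb EY\ge\mathrm{wt}_k(f)e^{-2k}\ge\Gamma^{-2}$.
3. If $k>d/2$ and $\eta>1$, take $h=f\chi_{[d]}$ and $l=d-k$, so that $\mathrm{wt}_l(h)=\mathrm{wt}_k(f)$. Let $\theta$ be an odd multiple of $\pi/(2\eta)$ in $[\vartheta_l,\vartheta_l+\pi/\eta]$. Apply (9), noting that $2d\pi^2/\eta^2\le40\lambda k$.

We have $\Pr(Y\ge\gamma/2)\ge\gamma/2$ and $\Pr(\|w\|_1>4d/\gamma)\le\gamma/4$. So the set
$$D=\{w:Y(w)\ge\gamma/2,\ \|w\|_1\le4d/\gamma\}$$
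has Gaussian measure at least $\gamma/4$. It also satisfies $D=-D$.

Condition on the first batch, and let $N(w)$ count the samples that activate $w$. For almost every $w$ we have $N(w)+N(-w)=B$, so exactly one of these two numbers is odd. Each neuron therefore has $w_{j,0}\in D$ and $N(w_{j,0})$ odd with probability at least $\gamma/8$, independently of the others. If $m\ge8d/\gamma$, such a neuron exists with probability at least $1-e^{-d}$.

In cases 1 and 2, let $w=w_{j,0}$. In case 3, let $w=w_{j,1}$. Each coordinate of the first gradient is proportional to a sum of an odd number of signs, so it is nonzero and (1) applies. In all three cases, $|\mathbb E_x[fe^{\mathrm i\theta w^\top x}]|\ge\sqrt{\gamma/2}$.

Hence $\mathbb E_x[f\cos(\theta w^\top x+\phi)]\ge\sqrt{\gamma/2}$ for some phase $\phi$. Lemma 3 with $\Lambda=\|w\|_1+2\pi/\theta$ bounds the left side by $4(\theta\Lambda)^2\,\mathrm{edge}(w)$. Since $\theta\Lambda\le5(4d/\gamma+\eta d)+2\pi$, the claim follows. ∎

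**Proof of Corollary 1.** By Theorems 4 and 5, weak learning with polynomial resources is equivalent to $\Gamma_\lambda(f_d)\le\mathrm{poly}(d)$. This holds exactly when, for some $k$, all three of $1/\mathrm{wt}_k(f_d)$, $\binom dk$ and $e^{\lambda k}$ are polynomially bounded. The second condition means $\min(k,d-k)=O(1)$. The third is automatic for $k=O(1)$. For $k=d-O(1)$, it reads $\min(d,1/\eta^2)=O(\log d)$. ∎

### A.2 The Full Parity

We use the perceptron bound [17]. It states that if all feature vectors have norm at most $R$, and a weight vector $c$ has margin at least one on each of them, then the perceptron started at zero makes at most $R^2\|c\|_2^2$ mistakes.

**Theorem 6 (Full version of Theorem 3).** *There is an absolute constant $C$ such that the following holds. Let $f=\chi_{[d]}$, $\eta\ge\sigma$, $\epsilon=0$, $B$ odd, and $m\ge(de^{d\sigma^2/\eta^2})^C$. After one step of Adam, set $\Lambda=\max_j\|w_{j,1}\|_1+4\eta$ and draw $b_1,\dots,b_m$ independently and uniformly from $[-\Lambda,\Lambda]$. With probability at least $1-3e^{-d}$, there is a readout $G(x)=\sum_jc_j(w_{j,1}^\top x+b_j)_+$ with $\|G\|\le m$ and $f(x)G(x)\ge1$ for every $x$. On the same event, the perceptron on these features makes at most $m$ mistakes on any sequence of inputs.*

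**Proof.** Put $\theta=\pi/(2\eta)$, $L=\theta\Lambda\ge1$ and $\gamma=\frac12e^{-d\theta^2\sigma^2/2}$. With probability at least $1-e^{-d}$, every initial weight has magnitude at most $\sigma\sqrt{2\log(2md)+2d}$. Then $L=O(d\sqrt{d+\log m})$. For large enough $C$, this gives $m\ge1024\,dL^4/\gamma^2$.

Let $J_j$ indicate that an odd number of samples in the first batch activate neuron $j$. By (1), there are phases $\phi_j$ such that for all $x$,
$$J_j\cos(\theta w_{j,1}^\top x+\phi_j)=f(x)\,J_j\cos(\theta w_{j,0}^\top x).$$
Given the batch, the variables $J_j\cos(\theta w_{j,0}^\top x)$ are independent. Negating $w_{j,0}$ preserves the cosine and replaces $J_j$ by $1-J_j$. So each variable has mean $\frac12\mathbb E\cos(\theta w_{j,0}^\top x)=\gamma$. By Hoeffding's inequality, their average is at least $\gamma/2$ for every $x$, except with probability $2^de^{-m\gamma^2/8}\le e^{-d}$.

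Next condition on the batch and the weights. Let $\psi_j$ be the function given by Lemma 3 for the phase $\phi_j$, and define
$$Y_j(x)=2\Lambda J_j\,\psi_j(b_j)\,(w_{j,1}^\top x+b_j)_+ .$$
These variables are independent, satisfy $|Y_j|\le4L^2$, and have means $J_j\cos(\theta w_{j,1}^\top x+\phi_j)$. Hoeffding's inequality gives $f(x)\frac1m\sum_jY_j(x)\ge\gamma/4$ for every $x$, except with probability $2^de^{-m\gamma^2/(512L^4)}\le e^{-d}$.

Take $G=\frac4{\gamma m}\sum_jY_j$. Its coefficients satisfy $|c_j|\le8\Lambda\theta^2/(\gamma m)$, so $\|G\|\le16L^2/\gamma\le m$. The feature vectors have norm at most $2\Lambda\sqrt m$. The perceptron therefore makes at most $(16L^2/\gamma)^2\le m$ mistakes. ∎

**Remark (Perturbed Rademacher initialization).** Suppose each initial weight is a fair sign plus $\mathcal N(0,\sigma^2)$ noise, with $\sigma\le1$. The proof of Theorem 6 applies at initialization, with $J_j=1$ and $\theta=\pi/2$. It gives exact decoding at width $(de^{d\sigma^2})^C$.

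For the lower bound, train with Adam or SGD at $\eta\le1$, and assume $1/\sigma\le P$. Include the initial sign in the variable $U$ of the noise law. The coordinates of $w_0$ remain independent and have densities, so the proof of Theorem 4 applies. Lemma 1 gains one sign with coefficient $1$, and gives $\lambda=\sigma^2$. The cost is therefore $e^{\Theta(d\sigma^2)}$ up to polynomial factors.

### A.3 Auxiliary Results

**Lemma 1.** *Let $C_\beta=(1-\beta_2)^{-1/2}(1-\beta_1/\sqrt{\beta_2})^{-1}$, with $C_\beta=1$ if $\beta_1=\beta_2=0$. For Adam, $|U_t|\le C_\beta\eta t$, and every noise law satisfies*
$$\int\cos^2(\theta u)\,d\nu(u)\ge\frac{\min(1,\sigma^2/\eta^2)}{4C_\beta^2}\qquad\text{for all }\theta>0.$$
*For SGD, $|U_t|\le\eta t$, and the integral is at least $\frac14\min(1,B^2\sigma^2/\eta^2)$.*

**Proof.** For $r\le s$, we have $\hat V_s\ge(1-\beta_2)\beta_2^{s-r}g_r^2$. So the term of $\hat M_s/\sqrt{\hat V_s+\epsilon}$ with $g_r$ in its numerator has magnitude at most
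$$(1-\beta_2)^{-1/2}\big(\beta_1/\sqrt{\beta_2}\big)^{s-r}.$$
When $\beta_1=\beta_2=0$, only $r=s$ contributes. Summing over $s$ gives $U_t=-\sum_{r<t}\alpha_r\operatorname{sign}(g_r)$, where $0\le\alpha_r\le C_\beta\eta$ and each $\alpha_r$ depends only on $|g_0|,\dots,|g_{t-1}|$. This proves the bound on $|U_t|$.

Under a noise law, the gradients are independent and symmetric. Given their magnitudes, the signs of the nonzero gradients are independent and fair. Hence
$$\mathbb E\cos(2\theta U)=\mathbb E\prod_r\cos(2\theta\alpha_r).$$
If $\theta\le\pi/(4C_\beta\eta)$, this is nonnegative, and (2) is at least $1/2$. Otherwise $2\theta^2\sigma^2\ge\sigma^2/(C_\beta\eta)^2$, and (2) is at least $\frac12\big(1-e^{-\sigma^2/(C_\beta\eta)^2}\big)$. The inequality $1-e^{-x}\ge\min(1,x)/2$ completes the bound.

For SGD, $U$ is a sum of fair signs with coefficient $\eta/B$, and the same argument applies. ∎

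**Lemma 2.** *If $Q(\zeta)=\sum_{k=0}^d\kappa_k\zeta^k$ and $r>0$, then*
$$|\kappa_kr^k|^{1/2}\le(d+1)\operatorname*{avg}_{|\zeta|=r}|Q(\zeta)|^{1/2}.$$

**Proof.** Let $H=\max_{|\zeta|=r}|Q(\zeta)|$. Cauchy's formula gives $|\kappa_l|r^l\le\operatorname{avg}|Q|\le H$ for every $l$. Therefore
$$H\le(d+1)\operatorname{avg}|Q|\le(d+1)H^{1/2}\operatorname{avg}|Q|^{1/2}.$$
Dividing by $H^{1/2}$ gives the claim. ∎

**Lemma 3.** *Let $\theta>0$, $\phi\in\mathbb R$ and $\Lambda>2\pi/\theta$. There is a function $\psi$ with $|\psi|\le\theta^2$ such that*
$$\cos(\theta z+\phi)=\int_{-\Lambda}^\Lambda\psi(b)\,(z+b)_+\,db\qquad\text{whenever }|z|\le\Lambda-2\pi/\theta.$$

**Proof.** Each function $F_\pm(z)=1\pm\cos(\theta z+\phi)$ vanishes together with its derivative at some $z_\pm\in[-\Lambda,-\Lambda+2\pi/\theta]$. Taylor's formula gives
$$F_\pm(z)=\int_{z_\pm}^\Lambda F_\pm''(u)\,(z-u)_+\,du\qquad\text{for }z\in[z_\pm,\Lambda].$$
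Take half the difference of these two identities and substitute $b=-u$. ∎

## B Discussion

The results have four main limitations.

First, the lower bound for Adam assumes the correlation loss, fresh samples, a fixed outer layer, and no biases or weight decay during training. The absence of biases makes the activations fair coins. The loss and the fixed outer layer make the coordinates evolve separately once the activations are given. We remove the restrictions on the outer layer and the loss only for signSGD, and the latter only at batch size one.

Second, a small edge bounds the hinge or logistic loss of every readout with moderate path norm. It does not bound the classification error of a readout whose normalized margin is exponentially small.

Third, the upper bounds assume $\epsilon=0$ and an odd batch size, which is how we handle zero gradient coordinates. They concern the features that Adam produces. In particular, Theorem 6 refits the output layer, and makes no claim about the network with its original outer weights.

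Fourth, the characterization is tight only up to a polynomial. We have not optimized the exponent $c$, and it deteriorates as $\beta_2\to1$. The results are asymptotic, and we report no experiments.
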